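# No-Regret Ad Hoc Teamwork by Replaying the Opening

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper revisits the main theorem of Melo and Sardinha's *Ad Hoc Teamwork by Learning Teammates' Task*, which asserts that a discounted POMDP planner has no regret when it must infer its task from a bounded-memory teammate. The theorem cannot be proved at full strength, because it is false: for one pair of $2\times2$ games, every algorithm has linear regret on one of the two. We prove a replacement by a short argument that uses no martingales, relative entropy or concentration inequalities. It bounds the planner's undiscounted regret by the least discounted regret that any policy can achieve. For generic payoffs and a fixed discount factor close to one, the planner then has bounded regret whenever any policy has sublinear regret on all tasks. For distinguishable tasks, a growing discount factor gives logarithmic regret. We also show that the same paper's online learning bound must be multiplied by $3/2$.

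**Keywords** ad hoc teamwork · regret · POMDP · Bayesian learning

## 1 Introduction

An agent that joins an unfamiliar team may have to discover what the team is trying to do. Melo and Sardinha [15] model this situation as a repeated cooperative matrix game, drawn from a known finite set. The newcomer observes no payoffs. Its only evidence is the behavior of a teammate who best-responds to the newcomer's last $N$ moves.

They propose two agents and state a guarantee for each. We refer throughout to their manuscript, which we have not compared with the journal text.

- **Claim I** (their Theorem 1). With $K$ tasks and learning rate $\sqrt{2\ln K/t}$, exponential weighting has regret at most $\sqrt{(n/2)\ln K}$ on every history of length $n$.
- **Claim II** (their Theorem 2). The regret of the discounted POMDP planner, divided by $n$, tends to zero.

We treat Claim II as the main theorem. It concerns the paper's principal method, and it alone accounts for the agent's influence on its teammate. Its proof passes through martingale convergence, merging of opinions, a change-of-measure inequality and Hoeffding's lemma.

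**Both claims are false as stated, so we prove neither at full strength.** We offer three things instead.

First, we give counterexamples to Claim II within the original model.

Second, we prove a regret inequality for the same planner, with no extra assumption on the tasks (Theorem 2). The idea is that the teammate forgets and the agent does not, so the agent can always replay its first $N$ moves and resume from there. The inequality yields the conclusion of Claim II under three hypotheses, none of which can be dropped (Corollary 1).

Third, we determine the correct constant in Claim I, using known techniques (Theorem 1).

## 2 Regret in the Ad Hoc Teamwork Problem

This section describes the basic obstacle through a running example and then places our argument in the literature.

### 2.1 Predicting the Teammate versus Learning the Task

> **Example 1** An agent must order one of two parts, and the task determines which one is needed. Its teammate chooses one of two carriers, and the first carrier is better whatever the task or the part. The agent can predict its teammate perfectly, but it never learns which part to order. ◇

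Accurate prediction therefore does not imply low regret. A correct theorem must account for whether the tasks can be learned at all, and for whether a discounting agent finds it worthwhile to learn them.

### 2.2 Related Work

The closest result is due to Hutter [11]. He shows that if some policy is asymptotically optimal throughout a class of environments, then so is the Bayes-optimal policy. We borrow this form of statement, and his step of dividing a prior-averaged regret by the prior weight of the truth. His theorems evaluate a planner by the criterion it optimizes. Claim II evaluates a planner with a fixed discount factor by its undiscounted reward, and our replay argument bridges that difference.

Leike et al [13] convert bounds on discounted tails into undiscounted regret bounds, and our telescoping step is an elementary instance of this conversion. Sorin et al [18] show that, in regular dynamic programs, near-optimal trajectories accumulate payoff at an asymptotically constant rate. Fudenberg and Levine [8] and Fudenberg and He [7] study patient Bayesian learners, using the fact that an optimal continuation does at least as well as an experimenting one. We use the same principle, with the planner's own earlier behavior as the alternative. Arora et al [1] exploit bounded memory to control regret against a reactive opponent.

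That a discounting Bayesian may stop experimenting too soon goes back to Rothschild [17]; see Kaji et al [12] for recent work. Example 2 reproduces this phenomenon in the present model. The finiteness argument in Corollary 1(b) is in the spirit of Blackwell [2], and Corollary 1(c) uses the standard explore-then-commit policy. Proposition 1 adapts the halving argument of mistake-bound learning [14].

The upper bound in Theorem 1 follows from an inequality of Chernov and Zhdanov [4]. We prove it by the potential argument found in de Rooij et al [5]. The lower bound uses the "loop, then straight line" adversary of Gravin et al [9]. For two arbitrary experts, Harvey et al [10] show that the optimal anytime regret is about $0.653\sqrt n$, which already exceeds the $0.589\sqrt n$ of Claim I. A different algorithm, due to Cai et al and reported in [3], attains the claimed constant in the limit of many experts.

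Later work on ad hoc teamwork [16] bounds a different loss by a change-of-measure argument. We know of no earlier refutation or repair of Claim II.

## 3 Bounding the Regret of Ad Hoc Agents

This section fixes the model and states the results. Complete proofs are in Appendix A.

### 3.1 Notation

The agent has a finite set $A$ of *moves*, and the teammate has a finite set $B$ of *responses*. Each task $\tau$ in a finite set $\mathcal T$ is a payoff matrix $U_\tau:A\times B\to\mathbb R$. The target task $T$ is drawn from a prior $p$, and tasks of prior probability zero are discarded. The teammate's memory length is $N\ge1$. We write

$$M_\tau=\max_{a,b}|U_\tau(a,b)|,\qquad \Delta=2\max_\tau M_\tau,\qquad c=N\Delta .$$

### 3.2 Problem Formulation

In round $t\ge1$, the *memory* $s_t$ lists the agent's last $\min(N,t-1)$ moves. Let $B_\tau(s)$ be the set of responses $b$ maximizing $\sum_{a\in s}U_\tau(a,b)$, where moves are counted with multiplicity. It equals $B$ when $s$ is empty. Let $q_\tau(\cdot\mid s)$ be the uniform distribution on $B_\tau(s)$. In the POMDP of [15], the teammate's response is drawn from $q_T(\cdot\mid s_t)$.

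Simultaneously, the agent chooses an *action* $u_t=(a_t,\hat b_t)$, consisting of a move and a prediction. It then sees the response. Its unobserved reward, equation (12) of [15], can be written as

$$r_\tau(s,a,\hat b)=q_\tau(\hat b\mid s)\,w_\tau(s,a)-M_\tau,\qquad w_\tau(s,a)=M_\tau+\sum_bq_\tau(b\mid s)U_\tau(a,b). \tag{1}$$

Here $0\le w_\tau\le2M_\tau$, so any two rewards differ by at most $\Delta$.

Given the task, the rewards are determined by the agent's own actions. Beyond this, the proof of Theorem 2 uses one immediate property of the model.

**Forgetting.** *If the same run of actions is played after two different pasts, then the rewards and the distributions of the responses agree from the $(N+1)$-th round of the run onward. The two total rewards, discounted or not, therefore differ by at most $c$.*

A *policy* chooses actions, possibly at random, from the observed history. Let $J_n(\pi,\tau)$ be the expected reward of policy $\pi$ over the first $n$ rounds of task $\tau$. Let $J_n^*(\tau)$ be the largest such reward of any action sequence. Define

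$$R_n(\pi,\tau)=J_n^*(\tau)-J_n(\pi,\tau)\ge0,\qquad \bar R_n(\pi)=\sum_\tau p(\tau)R_n(\pi,\tau).$$

### 3.3 The Online Learning Approach

The *expert* for task $\tau$ predicts according to $q_\tau$, and its move is a uniformly chosen best response to the teammate's last $N$ responses. When the response is $b$, its loss is $1-q_\tau(b\mid s)$. Let $L_\tau(t)$ be its cumulative loss after $t$ rounds, and let $K=|\mathcal T|\ge2$.

All experts agree in round 1. In round $t+1$, the forecaster mixes them with weights proportional to $e^{-\eta_tL_\tau(t)}$, where $\eta_t=\sqrt{2\ln K/t}$. Let $\hat L(n)$ be its cumulative expected loss.

**Theorem 1** *On every history of length $n$,*

$$\hat L(n)-\min_\tau L_\tau(n)\le\frac32\sqrt{\frac n2\ln K}.$$

*The factor $3/2$ cannot be reduced, even for $K=2$. On histories in which the teammate always best-responds for the target task, it cannot be reduced below $9/8$.*

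*Proof* See Appendix A.1. □

Claim I thus fails, although the forecaster's regret is still sublinear. The error in [15] is in their inequality (17), which applies Jensen's inequality in the wrong direction.

### 3.4 The Decision-Theoretic Approach

Fix $0<\gamma<1$. Let $V(\pi,\tau)$ be the expectation of $\sum_{t\ge1}\gamma^{t-1}r_t$ under policy $\pi$ in task $\tau$, and let $V^*(\tau)$ be its maximum over action sequences. A *planner* $P_\gamma$ is a policy attaining

$$D_\gamma=\min_\pi\sum_\tau p(\tau)\bigl(V^*(\tau)-V(\pi,\tau)\bigr).$$

In other words, it solves the POMDP of [15]. As there, we take it to be a deterministic, time-invariant function of the last $N$ move–response pairs and the posterior over tasks.

Claim II has two readings. The main text of [15] compares the planner with the expert for the true task. Their appendix compares it with the *informed planner*, whose prior is concentrated on the true task. Both regrets are at most $R_n$, so our upper bounds apply to both. The running example refutes both readings.

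> **Example 1 (cont.)** Let $A=B=\mathcal T=\{1,2\}$, with a uniform prior and any $N$, and let
> $$U_\tau(a,b)=\mathbf 1[a=\tau]+\mathbf 1[b=1].$$
> The teammate behaves identically in the two tasks, responding 1 from round 2 onward. Any policy therefore generates the same distribution of play in both.
>
> From round 2 onward, an action earns $1+\mathbf 1[a=\tau]$ if $\hat b=1$, and $-2$ otherwise. Its rewards in the two tasks add up to at most 3. The true expert and the informed planner each earn 2 per round in each task.
>
> Under either reading, the regrets in the two tasks thus add up to at least $n-O(1)$. This holds for every policy, whatever discount factor or approximate solver produced it. ◇

The example locates an error in the original proof. That proof infers from $p(\tau)>0$ that the informed planner's distribution of play is absolutely continuous with respect to the uninformed planner's. But these are different policies. In Example 1, their first moves differ for one of the tasks, so the two distributions are mutually singular.

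The following statement holds for every set of tasks.

**Theorem 2** *For every $\gamma\in(0,1)$, every $n\ge1$ and every task $\tau$,*

$$p(\tau)\,R_n(P_\gamma,\tau)\le\bar R_n(P_\gamma)\le\bigl(1+(1-\gamma)n\bigr)(D_\gamma+4c). \tag{2}$$

*Proof* The planner could replay its opening at any time after round $N$. Its expected discounted future reward at such a time is therefore at most $c$ below its initial value. A telescoping sum turns this into (2). The details are in Appendix A.2. □

To recover a no-regret statement, we name three properties of a task set.

- It is *learnable* if, for every $\varepsilon>0$, some policy $\pi$ has $\limsup_nR_n(\pi,\tau)/n\le\varepsilon$ for all $\tau$.
- It is *tie-free* if $|B_\tau(s)|=1$ for every $\tau$ and every nonempty $s$. This excludes only finitely many hyperplanes of payoffs.
- It is *distinguishable* if any two distinct tasks $\sigma,\tau$ have $B_\sigma(s)\ne B_\tau(s)$ for some $s\in A^N$.

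**Corollary 1**

*(a) The task set is learnable if and only if, for all $\tau$,*

$$\lim_{\gamma\to1}\ \limsup_{n\to\infty}\frac1nR_n(P_\gamma,\tau)=0 .$$

*(b) If it is learnable and tie-free, there is $\gamma_0<1$ such that, for each fixed $\gamma\in(\gamma_0,1)$ and all $\tau$, the regret $R_n(P_\gamma,\tau)$ is bounded in $n$. In particular,*

$$\lim_{n\to\infty}\frac1nR_n(P_\gamma,\tau)=0 .$$

*(c) If it is distinguishable, then $D_\gamma\le C\ln\frac2{1-\gamma}$, where $C$ depends only on $N,|A|,|B|$ and $\Delta$. The task set is then learnable, and a single planner whose discount factor increases on a fixed schedule has regret $O(\log n)$ on every task.*

*Proof* See Appendix A.3. □

Several comments are in order. First, part (b) is the conclusion of Claim II, with a bounded regret in place of a sublinear one. Applied to one-task sets, it also bounds the informed planner's $R_n$ for $\gamma$ near one. The average regret against that comparator then tends to exactly zero. Against the expert, only $\limsup\le0$ can be asserted, because the expert can settle in an inferior equilibrium.

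Second, part (c) gives the logarithmic rate conjectured in [15]. Section 4 shows that it is not available in general with a fixed discount factor.

Third, approximate solvers are covered to the extent of their accuracy. If a policy's continuation is within $\varepsilon$ of optimal after every history, the same proof gives (2) with $D_\gamma+2\varepsilon$ in place of $D_\gamma$.

Finally, the prediction component of Claim II needs no hypothesis at all.

**Proposition 1** *Fix any $\gamma\in(0,1)$ and any target task $\tau$. Keep the moves of $P_\gamma$, but replace its predictions by those of the true expert. The expected total reward over all rounds increases by at most $\Delta(1-p(\tau))/p(\tau)$.*

*Proof* See Appendix A.4. □

## 4 Evaluation of the Hypotheses

Example 1 is tie-free, so learnability cannot be dropped from Corollary 1(b). This section shows that the other two hypotheses are also needed.

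### 4.1 Dependence on Ties

> **Example 2** Let $N=1$, $A=\{0,1\}$ and $B=\{0,1,2\}$, with a uniform prior on two tasks
> $$U_G=\begin{pmatrix}-3&-4&-4\\-2&0&0\end{pmatrix},\qquad U_H=\begin{pmatrix}0&-1&-1\\-3&-2&-3\end{pmatrix}.$$
> The response to move 0 is 0 in both tasks. The response to move 1 is 1 in $H$, and is uniform on $\{1,2\}$ in $G$. The tasks are distinguishable, hence learnable.
>
> From round 2 onward, the prediction $\hat b=s$ is best in both tasks. It gives these rewards:
>
> | $(s,a)$ | $(0,0)$ | $(0,1)$ | $(1,0)$ | $(1,1)$ |
> |---|---|---|---|---|
> | $G$ | $-3$ | $-2$ | $-4$ | $-2$ |
> | $H$ | $0$ | $-3$ | $-1$ | $-2$ |
>
> In such a round, compare any plan that begins with move 1 against playing move 0 forever. In $H$, the latter gains at least 1 immediately and loses nothing later. In $G$, it loses at most $2/(1-\gamma)$. The planner therefore avoids move 1 whenever the posterior odds of $G$ against $H$ are below $(1-\gamma)/2$.
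>
> Choose $k$ with $2^{-k}<(1-\gamma)/2$, and let the target be $G$. Draw the successive responses to move 1 in advance. With probability $2^{-k-1}$, the first $k+1$ of them equal 1, and each halves the odds when observed. On this event, the planner plays move 1 at most $k+1$ times, since it would have seen at least $k$ of these responses before playing it again. It then earns at most $-3$ in all but $k+2$ rounds.
>
> In $G$, the true expert and the informed planner earn the maximum, $-2$, in every round after the first. Under either reading, the regret is at least $2^{-k-1}n-O(1)$. It is linear for **every** fixed $\gamma$. ◇

### 4.2 Dependence on the Discount Factor

In Example 2, change $U_G(1,1)$ to $-1$. The task set becomes tie-free and remains distinguishable. Given $\gamma$, choose prior odds for $G$ below $(1-\gamma)/6$.

Against any plan beginning with move 1, playing move 0 forever gains at least $2/3$ in $H$, even from round 1. It loses at most $4/(1-\gamma)$ in $G$. The planner thus never plays move 1, and its regret in $G$ is linear. Hence no single discount factor works for all tie-free learnable instances.

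## 5 Conclusions

The no-regret theorem of [15] fails for two separate reasons. The teammate may not reveal what the agent needs to know, and a discounting agent may stop experimenting too early.

The term $D_\gamma$ and the factor $1+(1-\gamma)n$ in (2) account for these obstacles. The inequality follows from the teammate's bounded memory and the planner's optimality, without any analysis of how beliefs converge. For generic payoffs and a sufficiently patient planner, it gives no regret whenever that is achievable. We have not obtained a useful estimate of the threshold $\gamma_0$.

## A Proofs

The proofs below use no lemma from [15].

### A.1 Proof of Theorem 1

*Upper bound.* We use Hoeffding's lemma [6]: if $X\in[0,1]$ and $\eta>0$, then $\mathbb EX\le-\eta^{-1}\ln\mathbb Ee^{-\eta X}+\eta/8$. Put

$$\Phi_t(\eta)=-\frac1\eta\ln\Bigl(\frac1K\sum_\tau e^{-\eta L_\tau(t)}\Bigr).$$

By the power mean inequality, $\Phi_t$ is nonincreasing in $\eta$. The forecaster's loss in round $t+1$ is therefore at most

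$$\Phi_{t+1}(\eta_t)-\Phi_t(\eta_t)+\frac{\eta_t}8\le\Phi_{t+1}(\eta_{t+1})-\Phi_t(\eta_t)+\frac{\eta_t}8.$$

Its loss in round 1 is $\Phi_1(\eta_1)$, since all experts agree. Summing, and using $\sum_{t\le n}t^{-1/2}\le2\sqrt n$, gives

$$\hat L(n)\le\Phi_n(\eta_n)+\frac18\sum_{t<n}\eta_t\le\min_\tau L_\tau(n)+\frac{\ln K}{\eta_n}+\frac12\sqrt{\frac n2\ln K}.$$

The bound follows because $\ln K/\eta_n=\sqrt{(n/2)\ln K}$.

*Lower bounds.* Give the agent one move, and let $B=\{1,2\}$ and $U_1=(1,0)$. Take either $U_2=(0,1)$ and $\lambda=1$, or $U_2=(0,0)$ and $\lambda=1/2$. In the second case, every response is a best response for target task 2.

After round 1, response 1 raises $L_2-L_1$ by $\lambda$, and response 2 lowers it by $\lambda$. Expert 2 has weight $f(\eta_t(L_2-L_1))$, where $f(x)=1/(1+e^x)$.

After round 1, let the teammate play the pair $1,2$ a total of $m$ times, and then play 1 for $l=\lceil m^{3/4}\rceil$ rounds. Thus $n\sim2m$. Since $f$ and $\eta_t$ are decreasing,

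$$\hat L(n)-L_1(n)\ge\lambda\sum_{i=1}^m\Bigl(\frac12-f(\lambda\eta_{2i})\Bigr)+\lambda\sum_{j=0}^{l-1}f(j\lambda\eta_{2m}).$$

We have $\eta_{2i}=\sqrt{(\ln2)/i}$ and $\frac12-f(x)=x/4+O(x^3)$. The first term is therefore $(\lambda^2/2+o(1))\sqrt{m\ln2}$. Since $\int_0^\infty f=\ln2$, the second is at least

$$\frac1{\eta_{2m}}\int_0^{l\lambda\eta_{2m}}f(x)\,dx=(1-o(1))\sqrt{m\ln2}.$$

The regret is thus at least $(1+\lambda^2/2-o(1))\sqrt{(n/2)\ln2}$. The two values of $\lambda$ give $3/2$ and $9/8$. □

### A.2 Proof of Theorem 2

The first inequality in (2) holds because regrets are nonnegative. For the second, assume $n>N$, since otherwise $\bar R_n\le c$.

Draw $T$ from $p$ and run $P=P_\gamma$, obtaining actions $u_t$ and rewards $r_t$. Put

$$v_t=\mathbb E\sum_{j\ge0}\gamma^jr_{t+j},\qquad\text{so that}\qquad v_1=\mathbb EV^*(T)-D_\gamma .$$

*Step 1: replay the opening.* Fix $t>N$, and consider the following policy.

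1. Follow $P$ before round $t$.
2. Repeat $u_1,\dots,u_N$ in rounds $t,\dots,t+N-1$.
3. From then on, follow $P$ as though rounds $N+1,\dots,t+N-1$ had not occurred.

The memory in round $t+N$ equals the memory in round $N+1$. Given $T$, the retained rounds therefore have the distribution of an ordinary play of $P$. So for $j\ge N$, this policy's expected reward in round $t+j$ equals $\mathbb Er_{1+j}$. For $j<N$, the two differ by at most $\Delta$.

Its discounted reward from round $t$ is thus at least $v_1-c$ in expectation. It agrees with $P$ before round $t$, and $P$ is optimal, so

$$v_t\ge v_1-c\qquad(t>N). \tag{3}$$

*Step 2: compare with informed play.* Let $u'_1,\dots,u'_n$ attain $J_n^*(T)$, and set $u'_t=u_t$ for $t>n$. Let $r'_t$ be the rewards of this action sequence in task $T$. Put

$$d_t=\mathbb E[r'_t-r_t],\qquad W_t=\sum_{j\ge0}\gamma^jd_{t+j}.$$

Played from round 1, the run $u'_t,u'_{t+1},\dots$ would have discounted reward at most $V^*(T)$. By forgetting, $\sum_j\gamma^jr'_{t+j}\le V^*(T)+c$. Together with (3), this gives

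$$W_t\le D_\gamma+2c\qquad(t>N).$$

The two action sequences coincide after round $n$, so forgetting also gives $W_{n+1}\ge-c$.

*Step 3: telescope.* We have $\bar R_n(P)=\sum_{t\le n}d_t$ and $d_t=W_t-\gamma W_{t+1}$. The first $N$ terms contribute at most $c$. Hence

$$\begin{aligned}\bar R_n(P)&\le c+W_{N+1}+(1-\gamma)\sum_{t=N+2}^nW_t-\gamma W_{n+1}\\&\le\bigl(1+(1-\gamma)n\bigr)(D_\gamma+2c)+2c,\end{aligned}$$

which implies (2). □

### A.3 Proof of Corollary 1

Dividing (2) by $n$ gives

$$\limsup_n\frac1nR_n(P_\gamma,\tau)\le\frac{(1-\gamma)(D_\gamma+4c)}{p(\tau)}. \tag{4}$$

*(a)* Summation by parts gives $V(\pi,\tau)=(1-\gamma)\sum_{m\ge1}\gamma^{m-1}J_m(\pi,\tau)$. Applying this also to a sequence attaining $V^*(\tau)$ shows that, for every $\pi$,

$$D_\gamma\le(1-\gamma)\sum_{m\ge1}\gamma^{m-1}\bar R_m(\pi).$$

If the task set is learnable, then for each $\varepsilon>0$ there are a policy $\pi$ and a constant $C_\varepsilon$ with $\bar R_m(\pi)\le\varepsilon m+C_\varepsilon$ for all $m$. Hence $(1-\gamma)D_\gamma\le\varepsilon+(1-\gamma)C_\varepsilon$. The right side of (4) therefore tends to zero as $\gamma\to1$. Conversely, if the limit in (a) is zero, the planners themselves witness learnability.

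*(b)* The first response is uninformative, and every later response has likelihood 0 or 1 in each task. The posterior is therefore always $p$ conditioned on a subset of $\mathcal T$. After round $N$, the planner's input takes at most $S=(|A||B|)^N2^{|\mathcal T|}$ values, and in a given task each input determines the next. Given the task and the first response, the planner's actions thus eventually repeat a word of length at most $S$.

For each such word $x$, let $\delta(x,\tau)\ge0$ be the limit superior of the average regret of repeating $x$ in task $\tau$. These numbers form a finite set that does not depend on $\gamma$.

Regret is nonnegative on every play. So if some first response leads the planner to repeat $x$, the left side of (4) is at least $\delta(x,\tau)/|B|$. For $\gamma$ close to one, the right side of (4) is below every positive number of this form. Every word that occurs then has $\delta(x,\tau)=0$.

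The long-run mean reward $g$ of such a word equals $\lim_mJ_m^*(\tau)/m$. Repeating an optimal $n$-round sequence $k$ times gives $J^*_{kn}(\tau)\ge k(J_n^*(\tau)-c)$. Letting $k\to\infty$ yields $J_n^*(\tau)\le ng+c$. Each of the planner's $|B|$ possible plays earns $ng-O(1)$, so its regret is bounded.

*(c)* Let $k=\lceil|B|\ln\frac1{1-\gamma}\rceil$. For each $s\in A^N$, play $s$ followed by one arbitrary move, and record the response in that last round. Do this $k$ times for each $s$, using $L=k(N+1)|A|^N$ rounds in all.

By a union bound, the probability that some element of some $B_T(s)$ is never recorded is at most

$$|A|^N|B|\,e^{-k/|B|}\le|A|^N|B|(1-\gamma).$$

Otherwise, the recorded sets identify $T$. From round $L+1$, play the corresponding terms of a sequence attaining $V^*$ for the identified task, or play arbitrarily if no task matches. On success, only the first $L+N$ rewards can differ from those of that sequence. Hence

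$$D_\gamma\le\Delta\bigl(L+N+|A|^N|B|\bigr)\le C\ln\frac2{1-\gamma}.$$

Learnability follows from (4).

For the last assertion, divide time into epochs of lengths $n_j=2^{2^j}$, $j\ge0$. In epoch $j$, plan from the current memory and posterior with discount factor $1-1/n_j$.

The proofs of (2) and of the bound on $D_\gamma$ apply unchanged to any initial memory and prior. So over any initial part of epoch $j$, the prior-averaged regret against the best informed play from the same memory is $O(2^j)$. By forgetting, informed play from any other memory earns at most $c$ more.

Every epoch $j\ge1$ begun by round $n$ has $2^{j-1}<\log_2n$. Summing over epochs gives $\bar R_n=O(\log n)$, and dividing by $p(\tau)$ gives the bound for each task. □

### A.4 Proof of Proposition 1

Let $\mu_\sigma(h)$ be the probability of history $h$ under $P_\gamma$ in task $\sigma$. Consider a history with $\mu_\tau(h)>0$ and memory $s$, at which the planner chooses $(a,\hat b)$. Predictions do not affect the teammate, so by (1) and optimality, $\hat b$ maximizes

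$$F(b)=\sum_\sigma p(\sigma)\mu_\sigma(h)\,q_\sigma(b\mid s)\,w_\sigma(s,a).$$

If $\hat b\in B_\tau(s)$, replacing it gains nothing. Otherwise, the gain is $G(h)=q_\tau(b\mid s)w_\tau(s,a)$ for any $b\in B_\tau(s)$, and

$$p(\tau)\mu_\tau(h)G(h)\le F(b)\le F(\hat b)\le\Delta\,\mathbb P[h\text{ occurs and the next response is }\hat b].$$

The probability is taken with $T$ drawn from $p$. In each event on the right, $\hat b$ is the first response that is impossible in task $\tau$. These events are therefore disjoint as $h$ varies, and each implies $T\ne\tau$. Summing over $h$ gives $p(\tau)\sum_h\mu_\tau(h)G(h)\le\Delta(1-p(\tau))$. □

## References

1. Arora R, Dekel O, Tewari A (2012) Online bandit learning against an adaptive adversary: From regret to policy regret. arXiv:1206.6400
2. Blackwell D (1962) Discrete dynamic programming. Annals of Mathematical Statistics 33(2):719–726
3. Calder J, Drenska N (2026) On prediction from expert advice with more than five experts. arXiv:2610.05186
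4. Chernov A, Zhdanov F (2010) Prediction with expert advice under discounted loss. arXiv:1005.1918
5. de Rooij S, van Erven T, Grünwald P, Koolen W (2014) Follow the leader if you can, hedge if you must. J Machine Learning Res 15:1281–1316
6. Hoeffding W (1963) Probability inequalities for sums of bounded random variables. J American Statistical Association 58:13–30
7. Fudenberg D, He K (2026) Patient learning in endogenous environments. arXiv:2611.37896
8. Fudenberg D, Levine D (1993) Steady state learning and Nash equilibrium. Econometrica 61(3):547–573
9. Gravin N, Peres Y, Sivan B (2016) Tight lower bounds for multiplicative weights algorithmic families. arXiv:1607.02834
10. Harvey N, Liaw C, Perkins E, Randhawa S (2020) Optimal anytime regret for two experts. In: Proc. 61st IEEE Symp. Foundations of Computer Science
11. Hutter M (2002) Self-optimizing and Pareto-optimal policies in general environments based on Bayes-mixtures. arXiv:cs/0204040
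12. Kaji T, Kandori M, Yamamoto Y (2026) Persistent misperception with correctly specified models, Part II: Rational under-learning. arXiv:2611.39027
13. Leike J, Lattimore T, Orseau L, Hutter M (2016) Thompson sampling is asymptotically optimal in general environments. arXiv:1602.07905
14. Littlestone N (1988) Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. Machine Learning 2:285–318
15. Melo F, Sardinha A (2016) Ad hoc teamwork by learning teammates' task. Manuscript; journal version in Autonomous Agents and Multi-Agent Systems, doi:10.1007/s10458-015-9280-x
16. Ribeiro J, Martinho C, Sardinha A, Melo F (2022) Assisting unknown teammates in unknown tasks: Ad hoc teamwork under partial observability. arXiv:2201.03538
17. Rothschild M (1974) A two-armed bandit theory of market pricing. J Economic Theory 9(2):185–202
18. Sorin S, Venel X, Vigeral G (2010) Asymptotic properties of optimal trajectories in dynamic programming. arXiv:1012.5149
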